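\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\done}{\mathrm{done}}

\begin{document}

\title{PoolSplit: Optimal Joint Routing and Prefix Key--Value Placement with Spare Prompts for a Fixed Number of Worker Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prefix Key--Value (KV) placement for Large Language Model (LLM) serving can be planned after request routing is fixed, or together with it. We study the joint problem for one epoch with known, splittable demand, a prefix tree of depth $D$ chunks, and a memory budget and load capacity at every worker. Our planner, PoolSplit, matches the optimal cost and respects all load capacities when workers may exceed their budgets by some spare prompts of $D$ chunks each. It runs in polynomial time for any fixed number $C$ of worker types. For identical workers with linear costs and loads, $2D-1$ spare chunks suffice, and the fleet then matches one shared cache with free access without transferring any KV state. This threshold is exact: for every fixed $D$, no polynomial-time algorithm with $2D-2$ spare chunks has a finite approximation ratio unless $\mathrm P=\mathrm{NP}$. With arbitrary per-type profiles and monotone costs and loads, each of the $M_c$ workers of type $c$ needs at most $2+(4C+1)^2/M_c$ spare prompts when fetch costs depend only on the types involved. Hierarchical networks of replicated units need at most $5C$ more. Control over routing is essential. With routing fixed, placement is NP-hard to approximate within some constant factor even for identical workers, depth two, and spare memory equal to a small constant fraction of the budget.
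\end{abstract}

\section{Introduction}

A Large Language Model (LLM) server saves prefill work whenever the Key--Value (KV) state of a prompt prefix is already in memory~\cite{vllm,sglang}. A fleet of servers can exploit this in two ways. It can move state to the request~\cite{mooncake}, or it can send the request to the state~\cite{preble,cacheroute}. Wang and Buyya~\cite{prefixplace} formalized the first option: given the demand routed to each worker, choose a rooted subtree of the prefix tree for each worker to keep. They proved strong NP-hardness, gave a $1/2$-approximation for the savings, and left the co-optimization of routing and placement open. This raises the question studied here: \emph{how well can a fleet perform when routing and placement are chosen together?}

The joint problem appears harder. Sending a popular prefix to one worker overloads that worker, while spreading it duplicates all of its ancestors. Memory and load must therefore be balanced at the same time, on a tree whose nodes are shared. The objective also loses the submodular form used in~\cite{prefixplace}, because demand is now a decision.

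We show that a small additive amount of memory removes the difficulty, and we determine that amount exactly for identical workers. Let $D$ be the depth of the tree in chunks, and call $D$ chunks of extra memory a \emph{spare prompt}. Our planner, \emph{PoolSplit}, merges all workers of a type into one imaginary worker, solves the merged problem, and divides the solution among the real workers. The division is exact in load and costs about two root paths per worker. Throughout, demand is known and splittable, and we compare against the optimum that has \emph{no} spare memory.

We make three contributions.
\begin{itemize}
\item \textbf{An exact threshold for identical workers.} Under linear costs and loads, $2D-1$ spare chunks per worker let a polynomial-time algorithm match the optimum, on any network and with no KV transfers (Theorem~\ref{thm:same}). With $2D-2$ spare chunks, every finite approximation ratio is NP-hard (Theorem~\ref{thm:sharp}).
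\item \textbf{Optimal planning for heterogeneous fleets.} For a fixed number of worker types, PoolSplit matches the optimum in polynomial time under arbitrary profiles and monotone costs and loads (Theorem~\ref{thm:main}). In a flat network, the number of spare prompts tends to two as the number of workers of each type grows. In a hierarchy of replicated units, it remains bounded independently of the fleet size. The same method maximizes throughput.
\item \textbf{A separation from fixed routing.} If routing is given, a constant approximation gap persists for identical workers even when the spare memory is a small constant fraction of an arbitrarily large budget (Theorem~\ref{thm:fixed}). Adding routing to the problem thus makes it easier.
\end{itemize}

Sections~\ref{sec:setting}--\ref{sec:hard} give the setting, the model, the algorithms, and the lower bounds. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open. All results are analytical; we report no measurements.

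\section{Problem Setting}
\label{sec:setting}

\subsection{Prefixes and requests}
The prefix tree has a set $V$ of $n$ equal-sized chunks below a free dummy root. Chunk $b$ has depth $d(b)\le D$. Following~\cite{prefixplace}, a set of chunks is \emph{prefix-complete} if it contains all ancestors of its members, and a \emph{placement} $\bm T$ gives each of the $M$ workers a prefix-complete set $T_m$.

Request class $j$ has rate $\lambda_j>0$ and a terminal chunk $t_j$. It needs the chunks on the root path $P_j$ of $t_j$. A \emph{routing} sends a fraction $y_{j,m}\ge0$ of class $j$ to worker $m$, with $\sum_m y_{j,m}=1$. All numerical data are rational.

\subsection{Cost and load model}
Worker $m$ has a type $c(m)\in\{1,\ldots,C\}$. Each of the $M_c$ workers of type $c$ has a budget of $k_c\ge1$ chunks, a load capacity $L_c>0$, and recomputation times $w_c(b)\ge0$. Fetching $b$ from worker $h$ takes worker $m$ time $f_{m\leftarrow h}(b)\ge0$, where $f_{m\leftarrow m}=0$. The materialization time of class $j$ at worker $m$ is
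\begin{equation}
\tau_{m,j}=\sum_{b\in P_j}\min\Bigl\{w_{c(m)}(b),\ \min_{h:\,b\in T_h}f_{m\leftarrow h}(b)\Bigr\}.
\label{eq:tau}
\end{equation}
As in~\cite{prefixplace}, transfers do not contend for links.

A class-$j$ request that takes time $\tau$ at a type-$c$ worker incurs cost $\phi_{c,j}(\tau)$ and adds $\psi_{c,j}(\tau)$ to that worker's load. Both functions are nonnegative, nondecreasing, rational-valued, and computable in polynomial time. For example, $\phi$ may indicate a missed deadline. Class $j$ may be restricted to a nonempty set $\mathcal C_j$ of eligible types. In the \emph{linear model}, all types are eligible and
\begin{equation}
\phi_{c,j}(\tau)=\tau,\qquad \psi_{c,j}(\tau)=e_{c,j}+\theta\tau,
\label{eq:linear}
\end{equation}
with $e_{c,j},\theta\ge0$. Taking $\theta=1$ makes load equal to busy time. Taking $e_{c,j}=1$ and $\theta=0$ makes it a request count.

\subsection{Worker types and networks}
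A rooted \emph{template tree} $\Q$ describes the fleet. Its leaves are the types, and each nonroot node $q$ has a multiplicity $N_q\ge1$. The fleet is one \emph{unit} of the root kind. A unit of kind $q$ contains $N_{q'}$ units of each child kind $q'$, and a unit of a leaf kind is a worker. Racks and servers are typical internal kinds.

We assume that the network is \emph{regular}. This means that for distinct types $c,c'$, with lowest common ancestor $q$ in $\Q$, there are times $f_{c\leftarrow c'}(b)$ such that
\begin{equation}
f_{m\leftarrow h}(b)\ge f_{c\leftarrow c'}(b)\quad\text{if }c(m)=c,\ c(h)=c',
\label{eq:regular}
\end{equation}
with equality when $m$ and $h$ lie in the same unit of kind $q$. Links between workers of the same type are arbitrary.

Let $G\le C$ be the largest number of types below an internal node of multiplicity at least two, and let $G=0$ if there is no such node. The network is \emph{flat} if $\Q$ is a star; then $G=0$ and $N_c=M_c$. The requester-side model of~\cite{prefixplace} is flat, and its two-group experimental topology is regular with $G=3$.

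\section{Optimization Model and Structural Decomposition}
\label{sec:model}

\subsection{The joint problem}
We choose a placement and a routing that respects eligibility to solve
\begin{align}
\min\quad&\sum_{j,m}\lambda_j y_{j,m}\,\phi_{c(m),j}(\tau_{m,j})\label{eq:problem}\\
\text{s.t.}\quad&\sum_j\lambda_j y_{j,m}\,\psi_{c(m),j}(\tau_{m,j})\le L_{c(m)}\quad\forall m,\nonumber\\
&|T_m|\le k_{c(m)}\quad\forall m.\nonumber
\end{align}
Let $\OPT$ be the optimal value. Our algorithms relax only the last constraint.

\subsection{The pooled relaxation}
A \emph{plan} $\pi=(S_1,\ldots,S_C;\kappa)$ consists of one prefix-complete set per type and a type $\kappa(j)\in\mathcal C_j$ for each class. With $f_{c\leftarrow c}=0$, define
\begin{equation}
\bar\tau_{c,j}=\sum_{b\in P_j}\min\Bigl\{w_c(b),\ \min_{c':\,b\in S_{c'}}f_{c\leftarrow c'}(b)\Bigr\}.
\label{eq:pooledtau}
\end{equation}
The plan has $2C+1$ totals, collected in a vector $v(\pi)$:
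\begin{align*}
\cost(\pi)&=\textstyle\sum_j\lambda_j\phi_{\kappa(j),j}(\bar\tau_{\kappa(j),j}),\\
\load_c(\pi)&=\textstyle\sum_{j:\,\kappa(j)=c}\lambda_j\psi_{c,j}(\bar\tau_{c,j}),\qquad
\mem_c(\pi)=|S_c|.
\end{align*}
The \emph{pooled relaxation} is a Linear Program (LP) over probability distributions $\alpha$ on plans:
\begin{align}
\LP=\min\quad&\textstyle\sum_\pi\alpha_\pi\cost(\pi)\label{eq:lp}\\
\text{s.t.}\quad&\textstyle\sum_\pi\alpha_\pi\load_c(\pi)\le M_cL_c\quad\forall c,\nonumber\\
&\textstyle\sum_\pi\alpha_\pi\mem_c(\pi)\le M_ck_c\quad\forall c.\nonumber
\end{align}

\begin{lemma}[Pooled lower bound]
\label{lem:lp}
If~\eqref{eq:problem} is feasible, then so is~\eqref{eq:lp}, and $\LP\le\OPT$. For fixed $C$, an optimal solution of~\eqref{eq:lp} supported on at most $2C+1$ plans can be found in polynomial time.
\end{lemma}
\begin{proof}
Given a feasible $(\bm T,y)$, let $S_c$ be the union of the sets held by type $c$, so $|S_c|\le M_ck_c$. Draw $\kappa(j)=c$ with probability $\sum_{m:c(m)=c}y_{j,m}$. By~\eqref{eq:regular}, $\bar\tau_{c(m),j}\le\tau_{m,j}$ for all $m$ and $j$. Since $\phi$ and $\psi$ are monotone, this random plan is feasible for~\eqref{eq:lp} and costs no more than $(\bm T,y)$.

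To solve~\eqref{eq:lp}, define the \emph{state} of a plan at chunk $b$ as the vector $s\in\{0,\ldots,d(b)\}^C$, where $s_c$ counts the chunks of $S_c$ on the root path of $b$. The state at the parent is then $s^\uparrow$, with $s^\uparrow_c=\min\{s_c,d(b)-1\}$. Conversely, any choice of states consistent with this rule comes from the prefix-complete sets $S_c=\{b:s_c=d(b)\text{ at }b\}$. The state at $t_j$ determines every $\bar\tau_{c,j}$.

Introduce nonnegative variables with $z_{\mathrm{root},0}=1$ and
\[
\sum_{s:\,s^\uparrow=s'}z_{b,s}=z_{\mathrm{par}(b),s'},\qquad
\sum_{c\in\mathcal C_j}u_{j,c,s}=z_{t_j,s}.
\]
Every plan is a $0/1$ solution of this system, and its totals are linear in $(z,u)$.

Every solution is also a mixture of plans. While the root variable is positive, the equations let us choose, from the top down, one positive variable for each chunk and each class, consistently with the choices above it. These choices form a plan. Subtract the largest multiple of it that keeps all variables nonnegative. Each round sets a variable to zero, and all variables vanish once the root variable does.

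We can therefore solve~\eqref{eq:lp} with $(D+1)^C$ states per chunk and decompose the result into polynomially many plans. A basic optimal solution of~\eqref{eq:lp} restricted to those plans uses at most $2C+1$ of them.
\end{proof}

\subsection{Dividing a pool among workers}
The next lemma balances memory and load together. An \emph{item} $i$ is a portion of traffic with a root path $P_i$ and a weight $\omega_i\ge0$.

\begin{lemma}[Two-path division]
\label{lem:pool}
Let $S$ be prefix-complete, let $K\ge|S|$ be positive, and let $\alpha_1,\ldots,\alpha_N>0$ sum to one. Given items of total weight $\Omega$, one can find in polynomial time prefix-complete sets $T_1,\ldots,T_N$ and a fractional assignment of the items to $N$ workers such that:
\begin{enumerate}
\item $\bigcup_mT_m=S$, and $|T_m|<\alpha_mK+2D$ for every $m$;
\item worker $m$ receives weight exactly $\alpha_m\Omega$;
\item worker $m$ receives part of item $i$ only if $S\cap P_i\subseteq T_m$.
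\end{enumerate}
\end{lemma}
\begin{proof}
First suppose that all weights are positive and every chunk of $S$ lies on some item's path. We use induction on $N$. For $N=1$, take $T_1=S$.

For $N\ge2$, sort the items by the preorder of their terminal chunks and lay them around a circle, giving item $i$ an arc of length $\omega_i$. The items whose paths contain $b\in S$ occupy one closed arc of positive length, the \emph{span} of $b$. For a closed arc $A$, define:
\begin{itemize}
\item $T(A)$, the union of $S\cap P_i$ over the items that overlap $A$ in positive length;
\item $\done(A)$, the number of chunks of $S$ whose spans are contained in $A$.
\end{itemize}
The set $T(A)$ is prefix-complete. At most $2D$ of its chunks lie on the paths of the first and last items overlapping $A$. Call its other chunks \emph{inner}. The span of an inner chunk overlaps $A$ but omits those two items, so it lies in the interior of $A$.

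Cut the circle into consecutive arcs $A_m$ of lengths $\alpha_m\Omega$. If $\done(A_m)<\alpha_mK$ for every $m$, assign $A_m$ to worker $m$ and set $T_m=T(A_m)$. All three claims follow.

Otherwise, fix $m$ with $\done(A_m)\ge\alpha_mK$. A uniformly random arc of length $\alpha_m\Omega$ contains any given span with probability strictly below $\alpha_m$. Some arc of this length therefore has $\done<\alpha_mK$. Slide that arc forward to the first position $A^*$ with $\done(A^*)\ge\alpha_mK$. A first such position exists because each span is contained in the arc on a closed set of positions.

Just before it reaches $A^*$, the arc has $\done<\alpha_mK$ and already contains the span of every inner chunk of $A^*$. Hence $|T(A^*)|<\alpha_mK+2D$. Assign $A^*$ to worker $m$ and set $T_m=T(A^*)$.

Now delete the assigned weight, discard items with no weight left, and let $S'$ consist of the chunks of $S$ on the paths of the remaining items. The chunks counted by $\done(A^*)$ are absent from $S'$, so $|S'|\le(1-\alpha_m)K$. Also $S\setminus S'\subseteq T_m$, and $S'\cap P_i=S\cap P_i$ for every remaining item. Apply the induction hypothesis to $S'$, with bound $(1-\alpha_m)K$ and shares $\alpha_{m'}/(1-\alpha_m)$ for $m'\ne m$. The memory bound and target weight of each remaining worker are unchanged.

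The function $\done$ changes at no more than $2|S|$ positions. These positions are integer combinations of the original weights and targets, so the procedure takes polynomial time.

In the general case, add an item of weight zero ending at each chunk of $S$. Scale so that all $\omega_i$ and all $\alpha_m\Omega$ are integers. Raise all weights equally, by a total of $1/2$, and compute the sets $T_m$ as above. For a set $I$ of items, let $\Gamma(I)$ be the workers $m$ with $S\cap P_i\subseteq T_m$ for some $i\in I$. The computed assignment shows that
\[
\sum_{i\in I}\omega_i\le\sum_{m\in\Gamma(I)}\alpha_m\Omega+\tfrac12.
\]
By integrality, the term $1/2$ can be dropped. This is Hall's condition, so a maximum flow assigns the original weights as required. Each item of weight zero goes to any worker that received part of it before.
\end{proof}

\section{Algorithms and Planner Operation}
\label{sec:alg}

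\subsection{Identical workers}
For one type, we omit the type subscript. The \emph{ideal shared cache} holds a best prefix-complete set of at most $Mk$ chunks, and every worker reads it for free.

\begin{theorem}[Optimal planning without transfers]
\label{thm:same}
Consider a feasible instance of the linear model with identical workers and arbitrary fetch times. In polynomial time, one can find a solution that meets all load capacities, stores at most $k+2D-1$ chunks per worker, and has the cost of the ideal shared cache, which is at most $\OPT$. The solution never fetches a chunk.
\end{theorem}
\begin{proof}
Write $w(U)=\sum_{b\in U}w(b)$. Among prefix-complete sets of at most $Mk$ chunks, let $S$ minimize $\sum_j\lambda_jw(P_j\setminus S)$, and call the minimum $Z$. This is a unit-size tree knapsack, solvable in polynomial time~\cite{johnson-niemi,prefixplace}.

In any feasible solution, $\bigcup_mT_m$ is prefix-complete and has at most $Mk$ chunks, and chunks outside it must be recomputed. The cost is therefore at least $Z$. The total load is at least $\Omega=\sum_j\lambda_je_j+\theta Z$, which gives $\Omega\le ML$.

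Apply Lemma~\ref{lem:pool} with $K=Mk$, equal shares, and weights $\omega_j=\lambda_j(e_j+\theta w(P_j\setminus S))$. Every request finds $S\cap P_j$ locally and recomputes the rest. The cost is $Z$, each load is $\Omega/M\le L$, and $|T_m|<k+2D$.
\end{proof}

The same proof applies to workers that share $w$ and $e$ but have different budgets $k_m$ and capacities $L_m$. With $K=\sum_mk_m$ and $\alpha_m=L_m/\sum_hL_h$, worker $m$ needs fewer than $\alpha_mK+2D$ chunks. For a common cost profile, then, transfers can beat routing with two spare prompts only if memory is not proportional to load capacity.

\subsection{Proportional splitting}
With several types, we must turn a mixture of plans into one placement and keep cooperating workers close together. One tool does both.

Traverse the tree depth first. On entering chunk $b$, append to a \emph{tape} a unit cell for $b$, followed by a unit cell for each class with terminal chunk $b$. A plan defines $2C+1$ densities on the tape by spreading each cell's contribution to $v(\pi)$ uniformly over that cell. Thus $\mem_c$ has density one on the cells of $S_c$, while cost and load lie on the class cells.

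A \emph{segment} is an interval of the tape labeled with a plan. For a family $\X$ of disjoint segments, $v(\X)$ integrates over each segment the densities of its own label. The coordinates of $v(\X)$ are written $\cost(\X)$, $\load_c(\X)$, and $\mem_c(\X)$.

We use the following theorem of Stromquist and Woodall~\cite{sw}. For $s+1\ge2$ nonatomic probability measures on a circle and any $\alpha\in[0,1]$, some union of at most $s$ arcs has measure exactly $\alpha$ under all of them.

\begin{lemma}[Splitting with few segments]
\label{lem:split}
Let $\X$ consist of $p$ disjoint segments carrying $s\ge1$ nonnegative densities, each constant on the intersection of any segment with any cell. Let $0<\alpha<1$. The segments can be cut and divided into families $\Y$ and $\Y'$ so that $\Y$ receives a fraction $\alpha$ of the integral of every density, and
\[
|\Y|\le\alpha p+s,\qquad|\Y'|\le(1-\alpha)p+s.
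\]
For fixed $s$, this takes polynomial time.
\end{lemma}
\begin{proof}
Arrange the segments around a circle, separated by $p$ spacers of unit length on which the densities are zero. Add one more measure, the length within spacers. After dropping zero measures and normalizing, the Stromquist--Woodall theorem gives at most $s$ arcs that hold a fraction $\alpha$ of each measure. If only the spacer measure remains, one arc suffices. Let $\Y$ be the parts of the segments inside these arcs.

The arcs contain at most $\alpha p$ whole spacers in total, and an arc containing $i$ whole spacers yields at most $i+1$ segments. This bounds $|\Y|$. The complement also consists of at most $s$ arcs, which bounds $|\Y'|$.

To find the arcs, enumerate the pieces of constant density that contain their at most $2s$ endpoints. Each choice leaves a linear feasibility problem in at most $2s$ variables.
\end{proof}

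\subsection{PoolSplit for heterogeneous fleets}
Algorithm~\ref{alg:poolsplit} summarizes the planner. A \emph{pool of type $c$} is the set of $N_c$ type-$c$ workers in one unit of the parent kind of $c$.

\begin{algorithm}[t]
\caption{\textsc{PoolSplit}.}
\label{alg:poolsplit}
\small
\begin{algorithmic}[1]
\REQUIRE Prefix tree; request classes; template $\Q$; profiles
\ENSURE Prefix-complete placement $\bm T$ and routing $y$
\STATE Solve~\eqref{eq:lp} with at most $2C+1$ plans (Lemma~\ref{lem:lp})
\STATE Combine the plans into one labeled tape (Lemma~\ref{lem:split})
\STATE Pass the tape down $\Q$, splitting it among replicated internal units (Lemma~\ref{lem:split})
\FOR{each pool}
\STATE Collect the chunks and traffic of its segments
\STATE Divide them among its workers (Lemma~\ref{lem:pool})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[PoolSplit]
\label{thm:main}
Fix $C$, and consider a feasible instance of~\eqref{eq:problem} on a regular network. In polynomial time, PoolSplit returns a solution of cost at most $\OPT$ that meets all load capacities. Each worker of type $c$ stores fewer than $k_c+\sigma_cD$ chunks, where
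\begin{equation}
\sigma_c=2+\frac{(4C+1)^2}{M_c}+\frac{5G}{N_c}.
\label{eq:sigma}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Combining the plans.} Let $\pi_1,\ldots,\pi_r$ be the plans from Lemma~\ref{lem:lp}, with positive weights $\alpha_i$ and $r\le2C+1$. Start with the whole tape as one segment labeled $\pi_1$.

To include $\pi_{i+1}$, put $\beta=\sum_{l\le i}\alpha_l/\sum_{l\le i+1}\alpha_l$. Split the current family $\X$ with fraction $\beta$, using its own $2C+1$ densities and the $2C+1$ densities of $\pi_{i+1}$. Keep the labels on $\Y$ and relabel $\Y'$ with $\pi_{i+1}$. The new family has totals $\beta v(\X)+(1-\beta)v(\pi_{i+1})$ and at most $8C+4$ more segments. The final family $\X$ partitions the tape and satisfies
\[
v(\X)=\sum_i\alpha_iv(\pi_i),\qquad|\X|\le p_0:=(4C+1)^2.
\]
Labels do not change after this step.

\emph{Descending the template.} Give $\X$ to the root unit. A unit passes its whole family to each of its child kinds. For a leaf kind, the family goes to the corresponding pool. For an internal kind $q$, it goes to the group of $N_q$ units of that kind. A group of $a\ge2$ units is divided into groups of $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$ units, and its family is split in the same proportion. This split uses the densities $\mem_c$ and $\load_c$ of the types below $q$, so $s\le2G$. Repeat until every group is a single unit.

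There are $R_c=M_c/N_c$ pools of type $c$, and their families partition the tape. Each such family $\X'$ has exactly a fraction $1/R_c$ of $\mem_c(\X)$ and of $\load_c(\X)$. Hence
\[
\mem_c(\X')\le N_ck_c,\qquad\load_c(\X')\le N_cL_c.
\]
Along the sequence of splits leading to a pool, the retained fractions multiply to $1/R_c$. Each is at most $2/3$, and the last is at most $1/2$. Lemma~\ref{lem:split} therefore gives
\[
|\X'|\le\frac{p_0}{R_c}+2G\Bigl(1+\frac12\sum_{i\ge0}(2/3)^i\Bigr)=\frac{p_0}{R_c}+5G=:p_c.
\]
Apart from finitely many endpoints, each tape point reaches exactly one unit of each internal kind, and these units are nested according to $\Q$. In particular, the pools of types $c\ne c'$ that receive the point lie in one unit whose kind is the lowest common ancestor of $c$ and $c'$.

\emph{Filling a pool.} For a segment $I$ labeled $(S_1,\ldots,S_C;\kappa)$, let $S_c[I]$ be the union of $S_c\cap P_j$ over all classes $j$ whose cells overlap $I$ in positive length. This includes classes that $\kappa$ sends to other types. The set is prefix-complete, and we claim that
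\begin{equation}
|S_c[I]|\le\mem_c(I)+D.
\label{eq:segment}
\end{equation}
Let $j_0$ be the first of these classes, let $j$ be another, and take $b\in P_j\setminus P_{j_0}$. The subtree of $b$ occupies an interval of the tape that starts with the cell of $b$, contains the cell of $j$, and omits the cell of $j_0$. The cell of $b$ thus lies between the two class cells, entirely within $I$. Only the at most $D$ chunks of $P_{j_0}$ can go uncounted by $\mem_c(I)$, which proves~\eqref{eq:segment}.

For a type-$c$ pool with family $\X'$, set $S=\bigcup_{I\in\X'}S_c[I]$. Then $|S|\le K:=N_ck_c+p_cD$. Create an item for each $I\in\X'$ and each class $j$ that overlaps $I$ and is sent to type $c$ by the label of $I$. The item represents a fraction of class $j$ equal to the length of the overlap. Its weight is the integral of $\load_c$ over the overlap.

Apply Lemma~\ref{lem:pool} with equal shares. Each worker receives weight at most $L_c$ and stores fewer than $K/N_c+2D=k_c+\sigma_cD$ chunks. Each class is routed in full and to eligible types, since almost every point of its cell has one label and lies in one pool of the type chosen by that label.

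\emph{Cost and load.} Suppose worker $m$ of type $c$ serves part of the item $(I,j)$, where $I$ has label $(S_1,\ldots,S_C;\kappa)$. It holds all of $S_c\cap P_j$.

Now let $b\in S_{c'}\cap P_j$ with $c'\ne c$. Choose a point in the overlap of $I$ with the cell of $j$ that is not a segment endpoint. The type-$c'$ pool that receives this point has a segment with the same label overlapping the cell of $j$. That pool's set contains $b$, so one of its workers $h$ stores $b$. By the nesting property and~\eqref{eq:regular}, $f_{m\leftarrow h}(b)=f_{c\leftarrow c'}(b)$.

It follows that $\tau_{m,j}\le\bar\tau_{c,j}$, with the right side evaluated under the label of $I$. By monotonicity, each worker's load is at most its assigned weight, and the total cost is at most $\cost(\X)=\LP\le\OPT$.

\emph{Running time.} There are at most $2C+M$ calls to Lemma~\ref{lem:split}, each with $s\le4C+2$. In its linear systems, earlier endpoints appear only on the right-hand side. The coefficient matrices depend only on the densities of the $r$ plans. Taking basic solutions, each call therefore multiplies the common denominator of the endpoints by an integer of polynomial bit length. All numbers retain polynomial length.
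\end{proof}

\subsection{Planner operation}
The construction also handles other objectives and operating constraints. It does not require the budgets to be integers.

\begin{corollary}[Throughput, hard budgets, and similar workers]
\label{cor:use}
For fixed $C$ and a regular network, the following take polynomial time.
\begin{enumerate}
\item With $\sigma_c$ spare prompts, one can find a solution whose peak utilization (load divided by capacity) is at most that of any solution within the original budgets. It therefore sustains at least as large a multiple of the request rates.
\item Consider a feasible instance of the linear model with $\theta=0$, and let $Z_0$ be the optimal cost with empty caches. If $\sigma_cD\le\varepsilon k_c$ for all $c$, where $\varepsilon<1$, one can find a solution with \emph{no spare memory} whose saving over $Z_0$ is at least $(1-\varepsilon)(Z_0-\OPT)$.
\item Consider a feasible instance of the linear model with requester-side fetch times $f_m(b)$ and possibly all workers different. Suppose they are divided into $C$ groups, within which each of $w_m(b)$, $f_m(b)$, $e_{m,j}$, $k_m$, and $L_m$ varies by a factor of at most $1+\varepsilon$. One can achieve cost at most $(1+\varepsilon)\OPT$, loads at most $(1+\varepsilon)^2L_m$, and memory at most $(1+\varepsilon)k_m+\sigma_cD$.
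\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, change~\eqref{eq:lp} to minimize $\zeta$, with load bounds $\zeta M_cL_c$. Both Lemma~\ref{lem:lp} and the construction apply unchanged.

For the second, loads do not depend on placement, so empty caches are feasible. Mix an optimal solution of~\eqref{eq:lp}, with weight $1-\varepsilon$, and the pooled version of the best empty-cache solution, with weight $\varepsilon$. The mixture is feasible for budgets $(1-\varepsilon)k_c$ and costs at most $(1-\varepsilon)\OPT+\varepsilon Z_0$. Run PoolSplit with those budgets.

For the third, make each group a type by taking its smallest times and $e$-values and its largest budget and capacity. This cannot raise the optimum. Run PoolSplit and restore the true values, which increases costs and loads by a factor of at most $1+\varepsilon$.
\end{proof}

\section{Hardness}
\label{sec:hard}

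Two questions remain: whether less spare memory would suffice, and whether control over routing is needed.

\subsection{Can fewer spare chunks suffice?}
Ordinary number partitioning shows only that \emph{some} worker must exceed its budget. To reach two full prompts, we need instances in which even a small number of balanced groups is hard to find.

We start from bounded-degree Label Cover~\cite{almss,raz,feige}. For every $\delta'>0$, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which at most a fraction $\delta'$ can be satisfied. The alphabet size and the number of occurrences of each variable are bounded by constants depending on $\delta'$.

\begin{lemma}[Gap number partitioning]
\label{lem:gap}
For every $\delta>0$, there is a constant $\rho$ for which the following is NP-hard. Given polynomially bounded positive integers $x_1,\ldots,x_p$, $B$, and $M$ with $\sum_ix_i=MB$, distinguish these cases.
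\begin{itemize}
\item \textbf{Yes:} The numbers can be partitioned into $M$ groups of sum $B$. Every group not containing $x_1$ has exactly $\rho$ members.
\item \textbf{No:} Every partition into groups whose sums are positive multiples of $B$ has at most $\delta M$ groups.
\end{itemize}
\end{lemma}
\begin{proof}
Take a Label Cover instance with $\delta'=\delta/3$ and $M-1$ constraints. By taking disjoint copies, assume $M\ge3/\delta$.

An \emph{option} is a constraint together with a satisfying assignment to its two variables. As in~\cite{fglss}, two options of different constraints \emph{conflict} if they disagree on a variable. Create one \emph{element} for each conflicting pair, and let $F(o)$ be the set of elements involving option $o$. Add private elements so that every $F(o)$ has the same constant size $r$. Options of different constraints then conflict exactly when their sets intersect.

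Number the constraints and elements together as $1,\ldots,N$. Put $A=\lceil3/\delta\rceil$, $H=A(r+2)^2$, and $z=HN^H+1$, and define the codes
\[
\gamma(i)=\sum_{l=0}^{H-1}i^lz^l.
\]
For integers $a_i$ with $\sum_i|a_i|\le H$, they satisfy
\begin{equation}
\sum_ia_i\gamma(i)=0\quad\Longrightarrow\quad\text{all }a_i=0.
\label{eq:code}
\end{equation}
Indeed, each power sum $\sum_ia_ii^l$ with $l<H$ has absolute value below $z$. The first nonzero one would have to be divisible by $z$, so all $H$ of them vanish. At most $H$ of the $a_i$ are nonzero, and the corresponding Vandermonde matrix has full column rank.

Let $t$ be the number of elements and options, and put $\beta=1+(r+1)(t+M)\gamma(N)$. Create $t$ positive numbers, called \emph{tokens}:
\begin{align*}
&\beta+\gamma(e)&&\text{for each element }e,\\
&\beta+\gamma(g)-\textstyle\sum_{e\in F(o)}\gamma(e)&&\text{for each option }o\text{ of constraint }g.
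\end{align*}
Let $W$ be their sum. Put $Y_g=(r+1)\beta+\gamma(g)$, $Y=\sum_gY_g$, and $B=W+Y+1$. Finally create $M$ \emph{anchors}: the number $B-Y_g$ for each constraint $g$, and the \emph{sink} $x_1=B-W+Y$. All numbers are positive and polynomially bounded, and they sum to $MB$.

Suppose the constraints are satisfiable. Group the anchor of $g$ with the token of its satisfying option $o$ and the tokens of $F(o)$. These groups are disjoint, each has $\rho=r+2$ members, and each sums to $B$. The remaining numbers include the sink and also sum to $B$.

Now suppose at most a fraction $\delta/3$ of the constraints can be satisfied, and consider a partition as in the No case. The sum of a group with $a$ anchors differs from $aB$ by less than $B$, so it equals $aB$, and $a\ge1$. At most $M/A\le\delta M/3$ groups have more than $A$ anchors. One group contains the sink. Call all other groups \emph{small}.

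In a small group with $a$ anchors, the tokens sum to the total of the corresponding $Y_g$. The code terms in this equation have total absolute value below $\beta$. The group therefore has exactly $(r+1)a$ tokens, and the code terms cancel. Their coefficients have total absolute value at most $(r+1)^2a+a\le H$, so~\eqref{eq:code} applies.

The coefficient of $\gamma(g)$ shows that the group has exactly one option token for each of its anchors and no other option tokens. The coefficient of $\gamma(e)$ shows that $e$ belongs to at most one of these options' sets, and that if it does, the group contains the token of $e$. Each token belongs to only one group. Hence the options in all small groups together are pairwise nonconflicting, and one assignment satisfies all their constraints. There are thus at most $\delta M/3$ small groups, and at most $\delta M$ groups in total.
\end{proof}

\begin{theorem}[Sharp spare-memory threshold]
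\label{thm:sharp}
Fix $D\ge1$. Consider the linear model with identical workers, depth $D$, unit recomputation and peer-fetch times, and load equal to request count. It is NP-hard to distinguish feasible instances with $\OPT=0$ from feasible instances that have no zero-cost solution even with budgets $k+2D-2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that meets the load capacities and uses at most $2D-2$ spare chunks per worker has a finite approximation ratio.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gap} with $\delta=1/(2D)$. Use $M$ workers and put
\[
\Theta=D\bigl(p+M(\rho+2)\bigr),\quad k=\Theta B+\rho D,\quad L=B+\tfrac1{2M}.
\]
For each $i$, attach two structures to the dummy root.
\begin{itemize}
\item A \emph{hot path} of $D$ chunks, with one class of rate $x_i$ at its end.
\item A \emph{cold tree} of $z_i$ chunks: a trunk of $D-1$ chunks, with all remaining chunks as leaves at depth $D$. Each leaf has one class of rate $1/(2M^2k)$.
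\end{itemize}
Here $z_i=\Theta x_i$ for $i\ne1$, and $z_1=\Theta x_1-D(p-M\rho)$. Every $z_i$ is at least $D$. The tree has exactly $Mk$ chunks, a polynomial number. The cold rates total at most $1/(2M)$, so the load capacities can always be met.

In the Yes case, give each worker the hot paths and cold trees of one group, together with their requests. Each load is at most $L$, and the cost is zero. Each worker stores exactly $k$ chunks; the correction in $z_1$ accounts for the different size of the group containing $x_1$.

In the No case, suppose there is a zero-cost solution with budgets $k+2D-2$. Every request must then find its entire path locally. Form two bipartite graphs between the $p$ indices and the $M$ workers. The \emph{hot graph} joins $i$ to each worker that serves a positive share of its hot path. The \emph{cold graph} joins $i$ to each worker that serves a positive share of some leaf of its cold tree. No index is isolated in either graph.

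Consider a connected component with $a$ workers, whose indices have total value $x$. In the hot graph, $x\le aL\le aB+1/2$, so $x\le aB$. In the cold graph, these workers store every chunk of the component's cold trees. Therefore
\[
\Theta x-Dp\le a(k+2D-2)<\Theta aB+M(\rho+2)D,
\]
and again $x\le aB$. In either graph, both sides of this inequality sum to $MB$ over the components. Equality thus holds in every component.

By the No case, each graph has at most $\delta M$ components, and hence at least $p+(1-\delta)M$ edges. Each hot edge beyond the first at an index requires an additional copy of $D$ chunks. Each such cold edge requires an additional copy of $D-1$ trunk chunks. All $Mk$ chunks are stored at least once, so the total memory is at least
\[
Mk+(2D-1)(1-\delta)M=M\Bigl(k+2D-2+\frac1{2D}\Bigr).
\]
This exceeds the total budget, a contradiction.
\end{proof}

Theorems~\ref{thm:same} and~\ref{thm:sharp} meet at a single chunk. Taking $D$ large also shows that, unless $\mathrm P=\mathrm{NP}$, the leading constant $2$ in~\eqref{eq:sigma} cannot be reduced. The reduction explains that constant: balancing load can require one duplicated path per worker, and balancing memory can require another.

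\subsection{Is control over routing needed?}
The reduction in~\cite{prefixplace} uses paths whose lengths are comparable to the budget, so it does not apply once spare prompts are allowed. The following reduction does. As in that paper, \emph{saving} is measured against recomputing everything.

\begin{theorem}[Fixed routing remains hard]
\label{thm:fixed}
There is a constant $\eta>0$ with the following property. Under fixed routing, it is NP-hard to find a placement with budgets $(1+\eta)k$ whose saving is at least $1-\eta$ times the best saving with budgets $k$. This holds for identical workers, $D=2$, $w=6$, peer-fetch time $1$, and arbitrarily large $k$.
\end{theorem}
\begin{proof}
Petrank~\cite{petrank} gives constants $\Delta$ and $\delta>0$ for which the following is NP-hard. Given $M$ triples on $3q$ elements, with each element in between one and $\Delta$ triples, distinguish whether there are $q$ disjoint triples or at most $(1-\delta)q$. Note that $M\le\Delta q$.

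Use $M$ workers and, for any $t\ge1$, take $Mt$ copies of a tree with one trunk chunk and one leaf per element. In copy $i$, worker $m$ plays triple $(m+i)\bmod M$ and receives unit-rate requests for its three leaves. Set $k=4qt$.

If there are $q$ disjoint triples, let each worker playing one of them store the trunk and its three leaves in that copy. Every worker plays every triple $t$ times, so it stores $k$ chunks. The cost per copy falls from $36M$ to $6M-6q$, a saving of $30M+6q$.

Otherwise, consider any placement and one copy. Each request for a chunk saves $5$ if the chunk is stored anywhere, and $1$ more if it is stored locally. We bound the saving minus five times the memory used.

If $x$ workers store the trunk, it contributes at most $15M+3x-5x$. A leaf whose element lies in $g\ge1$ triples contributes at most $5g-5$, plus $1$ if some worker that requests it also stores it. By prefix completeness, leaves of the latter kind lie in the union of $x$ triples. A maximal disjoint subfamily of these triples has at most $(1-\delta)q$ members, and each other triple adds at most two elements. The union therefore has at most $2x+(1-\delta)q$ elements. The values $g$ sum to $3M$, so the total for the copy is at most $30M-15q+(1-\delta)q$.

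The average memory per copy is at most $4q(1+\eta)$. The average saving is thus at most $30M+6q-(\delta-20\eta)q$. For $\eta<\delta/(30\Delta+26)$, this is less than $(1-\eta)(30M+6q)$.
\end{proof}

With free routing, Theorem~\ref{thm:same} serves these same instances at zero cost using three spare chunks per worker, since the whole tree fits in $Mk$ chunks.

Fixed routing is also the special case of~\eqref{eq:problem} in which every worker is its own type and each $\mathcal C_j$ is a singleton. A polynomially large $t$ makes $\sigma_cD\le\eta k$ in that case. The running time in Theorem~\ref{thm:main} therefore cannot be polynomial in $C$ unless $\mathrm P=\mathrm{NP}$.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Prefix placement and routing.}
Prefix-complete placement and the fetch-or-recompute cost~\eqref{eq:tau} come from PrefixPlace~\cite{prefixplace}, which takes routing as input. For its requester-side model, separable assignment methods~\cite{fgms} improve the factor $1/2$ to essentially $1-1/e$. Preble~\cite{preble} trades prefix reuse against current load. CacheRoute~\cite{cacheroute} plans affinity and load once per interval, using equal-sized slots and a list-scheduling heuristic. BlendServe~\cite{blendserve} scans a prefix tree from both ends to balance two resources within batches. Wu, Silwal, and Zhang~\cite{wsz} study online eviction together with load balancing. We know of no earlier optimality guarantee for the offline joint problem on prefix trees.

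\noindent\textbf{Data placement with load capacities.}
The closest mathematical predecessor is the placement of independent objects on disks with storage and load limits. Shachnai and Tamir~\cite{st} introduced a sliding-window method and showed that one extra slot per disk suffices when storage is proportional to load capacity. That is essentially the case $D=1$ of Theorem~\ref{thm:same}, and Lemma~\ref{lem:pool} adapts the sliding-window idea to shared ancestors. Golubchik et al.~\cite{golubchik} obtained tight bounds without the extra slot, and Kashyap and Khuller~\cite{kk} allowed unequal object sizes. These models have neither shared prefixes nor peer fetches. Tree-structured sharing, without splittable load, appears in virtual machine colocation~\cite{sindelar}.

\noindent\textbf{Optimization tools.}
Lemma~\ref{lem:split} rests on the theorem of Stromquist and Woodall~\cite{sw}, a relative of necklace splitting~\cite{alon}. For a prime-power number of equal shares, Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{jpz} prove that two measures can be divided with at most two intervals per share. Lemma~\ref{lem:pool} is constructive and allows any number of unequal shares, because a tree remains a tree after its completed subtrees are removed. Counting split items through the components of a bipartite graph is standard in splittable packing~\cite{chung}. The conflict construction in Lemma~\ref{lem:gap} is from~\cite{fglss}, and its power-sum encoding is a standard device.

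\section{Conclusions and Future Work}
\label{sec:conclusion}
For known, splittable demand on a regular network with a fixed number of worker types, joint routing and prefix placement can match the optimum in polynomial time using a number of spare prompts bounded independently of fleet size. For identical workers in the linear model, the requirement is exactly $2D-1$ spare chunks unless $\mathrm P=\mathrm{NP}$, and KV transfers are unnecessary. With fixed routing, a constant gap survives even a small constant fraction of spare memory.

Several limitations remain. The last two terms of~\eqref{eq:sigma} are large when a type or pool has few workers, and we do not know whether they are needed. The exponent of the running time grows with $C$. The guarantees also concern a single epoch and do not bound the state that must move when demand changes. Removing these limitations, and treating irregular networks and link contention, are natural next steps.

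\end{document}
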